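# Single Sink Edge Installation with Near-Optimal Incremental Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single sink buy-at-bulk problem, demands in an undirected network are routed to a sink through pipes. Each pipe type has a fixed cost and an incremental cost per unit of flow, both proportional to length. The known constant factor guarantees multiply both kinds of cost by the same constant. We show that the loss can be confined to the fixed costs. For every fixed $\varepsilon\in(0,1/2]$ and any number of pipe types, a randomized polynomial-time algorithm finds a tree of cost at most $(1+\varepsilon)I+AF$. Here $I$ and $F$ are the incremental and fixed costs of any other network, and $A=O(\varepsilon^{-2}\log^2(1/\varepsilon))$. For a constant number of types we obtain $A=O(\log(1/\varepsilon))$, which is asymptotically optimal already for two types unless NP = RP. Since $A$ is large, this does not lower the best worst-case ratio for arbitrary pipe types. We do lower the ratio for power laws: if carrying $x$ units costs $x^p$ per unit length, for a fixed $p\in(0,1)$, we obtain the ratio $\min\{1/p+\varepsilon,\ 4.21\}$.

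**Key words.** approximation algorithms, network design, buy-at-bulk, bicriteria approximation, facility location

## 1. Introduction

A network with economies of scale incurs two kinds of expense. A *fixed* cost is paid to lay a pipe, and an *incremental* cost is paid for each unit that flows through it. Larger pipes cost more to lay and less to use. In the single sink buy-at-bulk problem the same pipe types are available on every edge, and all demand must reach one sink at minimum total cost.

Salman et al. [19] introduced the problem, and Awerbuch and Azar [1] gave a polylogarithmic approximation that also handles many sinks. Guha, Meyerson, and Munagala [13] obtained the first constant ratio, 292. After improvements in [21, 14, 15, 10], the best published ratios are those of Grandoni and Rothvoß [11]: 20.41 for splittable and 40.82 for unsplittable demands. These are stated for capacitated cables, a model equivalent to ours within a factor of 2.

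For *one* pipe type, a much sharper kind of guarantee is available. The shallow-light trees of Khuller, Raghavachari, and Young [16] lose only $1+\varepsilon$ on the incremental cost and $O(1/\varepsilon)$ on the fixed cost; see also Foos, Held, and Spitzley [7]. With one type, the least possible incremental cost is just a sum of shortest path lengths. With several types, the incremental cost depends on where flows merge and move to larger pipes. To our knowledge, no guarantee of this kind was known for general pipe types.

We prove the following. All algorithms are randomized, and they run in polynomial time when $\varepsilon$, $p$, and $q$ are fixed.

- For any number $K$ of pipe types, we find a tree of cost at most $(1+\varepsilon)I+AF$, where $I$ and $F$ are the incremental and fixed costs of an arbitrary network (Theorem 4.4). The factor $A$ is both $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ and $O(K^2\log(1/\varepsilon))$. Thus the constant in the theorem of [13] is needed only for fixed costs. In particular, a budget on incremental cost can be met within $1+\varepsilon$ at a constant factor loss in fixed cost (Corollary 4.5).
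- Unless NP = RP, any such guarantee has $A\ge\ln(1/\varepsilon)$, even for $K=2$ (Theorem 6.1). So $\varepsilon$ cannot be zero, and our trade-off is asymptotically tight for every fixed $K\ge2$.
- If the cost of carrying $x$ units grows at least like $x^p$ and at most like $x^q$, with $0<p\le q<1$, we obtain an ordinary $(1/p+\varepsilon)$ approximation (Theorem 5.1). For the cost $\sqrt x$ the ratio is $2+\varepsilon$, and for every fixed power $p\in(0,1)$ it is at most 4.21 (Corollary 5.2).

For arbitrary pipe types, our improvement concerns the incremental cost only. We do not improve the single worst-case ratio of [11].

**Solution technique.** The algorithm of [13] builds one layer per pipe type. After each layer it sends the gathered demand back to a random source, which allows the layers to be analyzed separately. These return trips add a constant factor to the incremental cost.

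We group the types into *bands*, return to the sources only between bands, and optimize all layers of a band in one linear program. We round this program so that every demand takes each route with exactly its fractional probability. Rounding breaks large flows into smaller ones, and we show that almost all of the resulting loss can be charged to fixed costs.

**Related techniques.** Pruning the pipe types and consolidating demand without bias come from [13]. The form of consolidation we use follows Gupta, Kumar, and Roughgarden [14]. Goel and Post [9] separate layers by rent-or-buy solutions, as we separate bands. We place the boundaries by shifting, as in Baker [2]. Enumerating components of bounded size is familiar from Steiner trees [3, 4].

Our rounding combines the tree rounding of Garg, Konjevod, and Ravi [8], an estimate for it used by Rothvoß [18], and repeated sampling in the manner of Kleinberg and Tardos [17]. Byrka and Rybicki [5] applied tree rounding to multilevel facility location, which is the closest precedent for our treatment of one band. The hardness proof adapts an argument of Guha and Khuller [12].

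**Organization of the paper.** Section 2 contains definitions and three standard tools. Section 3 describes the program for one band and proves a Structure Theorem for it. Section 4 joins the bands and proves the main theorem. Section 5 treats power laws. Section 6 proves the hardness result and the rounding theorem.

## 2. Definitions and preliminaries

We are given a connected undirected graph $G=(V,E)$ with lengths $c_e\ge0$, a sink $s$, and demand nodes $v\ne s$ with demands $d_v>0$. Let $D$ be the total demand and $d_{\min}$ the smallest demand. We write $c(u,v)$ for shortest path distance. For a tree $Q$, we write $c(Q)$ for its length and $c(v,Q)$ for its distance from $v$.

**Definition 2.1.** There are $K$ pipe types $(\sigma_j,\delta_j)$, with $\sigma_j,\delta_j\ge0$. A *network* $\Gamma$ installs pipes on edges and routes all demand to $s$ through them. A pipe of type $j$ that carries $x$ units on edge $e$ has fixed cost $c_e\sigma_j$ and incremental cost $c_e\delta_jx$. The totals are $F(\Gamma)$ and $I(\Gamma)$, and the cost of $\Gamma$ is their sum.

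Put $h(0)=0$ and $h(x)=\min_j(\sigma_j+\delta_jx)$ for $x>0$. A flow with value $x_e$ on each edge $e$ can be supported at cost $\sum_ec_eh(x_e)$. The function $h$ is nondecreasing, concave, and subadditive, and $h(x)/x$ is nonincreasing. We may therefore build a flow in pieces and add up their costs. We may also treat any pair $u,v$ as an edge of length $c(u,v)$.

**Lemma 2.2.** *For any nondecreasing concave cost function that vanishes at 0, a flow routing the demands to $s$ can be converted in polynomial time into a flow on a tree of no greater cost.*

*Proof.* Push flow around a cycle in the support. The cost is concave in the amount pushed, as long as no edge changes direction. So in one of the two directions we can empty an edge without raising the cost; on a directed cycle we simply reduce the flow. Repeat. ∎

A used edge of a tree flow carries between $d_{\min}$ and $D$. Hence adding the type $(h(D),0)$ does not change the cost of any tree. We add it and write $h(\infty)=h(D)$. We assume $h(D)>0$, since otherwise the problem is trivial.

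Throughout, $T$ denotes an arbitrary tree flow used for comparison. It is rooted at $s$, and $x_e>0$ is its flow on edge $e$.

**Lemma 2.3 (see [20]).** *Given $M,t>0$, one can find in polynomial time a tree $Q$ containing $s$ such that, for every $T$,*
$$Mc(Q)+t\sum_vd_vc(v,Q)\le5\sum_{e\in T}c_e\min\{M,tx_e\}.$$

This is the 4.55 approximation of Swamy and Kumar for single sink rent-or-buy. We call $Q$ an $(M,t)$-*core*.

**Lemma 2.4 (consolidation; see [14]).** *Let tokens of weights $w_v\ge0$ lie at vertices of a tree $Q\ni s$, and let $U>0$. We can choose random new weights $w'_v\in\{0,U,2U,\dots\}$ with $\mathbf E[w'_v]=w_v$, and realize the change by a flow on $Q$ whose imbalance is settled at $s$. On each edge this flow is at most $U$, and at most $U/2$ in expectation.*

*Proof.* Lay out intervals of lengths $w_v$ along a line, in depth-first order of $Q$. Let $w'_v$ be $U$ times the number of points that a randomly shifted grid of spacing $U$ has in the interval of $v$. The tokens below an edge form an interval. So their total weight is rounded, without bias, to an adjacent multiple of $U$. The flow on the edge is the rounding error, whose expected absolute value is $2\theta(1-\theta)U$ for some $\theta\in[0,1)$. ∎

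## 3. Single sink buy-at-bulk

### 3.1. Roadmap

*Intuition.* Suppose demand travels in packets of size at least $U$. Then a packet can move on its own at a cost of at most $h(U)/U$ per unit of flow and length. A band carries such packets from the demand nodes to a core, where they are consolidated into larger packets for the next band.

Within a band, flows merge and switch to larger pipes. Near a switch, the exact pattern of merges matters, and we describe it by a tree of bounded size. Far from a switch the cost is almost linear, and direct connections suffice. So a band needs only a bounded number of layers of bounded trees.

**Definition 3.1.** A *band* of depth $b$ and width $k$ consists of the following.

1. An entry size $U>0$ and an entry rate $r\ge h(U)/U$. We put $\hat h(x)=\min\{h(x),rx\}$.
2. Integer powers of two $Y_1\le Z_1\le Y_2\le\dots\le Y_b\le Z_b$ with $Z_i/Y_i\le k$.
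3. Finitely many *price lines* $\alpha+\beta x$, with $\alpha,\beta\ge0$, whose minimum $g$ satisfies
$$g(x)\ \ge\ H(x):=b\int_0^{x/b}\frac{\hat h(w)}{w}\,dw\qquad(0\le x\le D).\tag{1}$$
4. An exit rate $t\ge g(Z_b)/Z_b$.

The quantity $H(x)$ will bound what we pay, after rounding, for a fractional pipe carrying $x$ units. Fix a band and a tree $Q\ni s$.

**Definition 3.2.** A *module* is a rooted tree with at most $2k$ nodes. Each node is placed at a vertex of $V$, and each edge $a$ is labeled with a price line $\alpha_a+\beta_ax$. The length $\ell_a$ is the distance between the ends of $a$.

A *chain* is a sequence of between 1 and $b$ modules. The root of the first lies in $Q$, and the root of each later module is attached at a specified node of its predecessor. A chain is *complete* if it has $b$ modules.

A *route* $P$ for $v$ is a complete chain together with a node of its last module. It defines a walk that hops from $v$ to this node and then ascends through the modules to $Q$. Let $\operatorname{hop}(P)$ be the length of the first hop, and $\operatorname{len}(P)$ the length of the whole walk.

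*An LP formulation.* We use a variable $f_P\ge0$ for each route and $z_u\ge0$ for each chain. Let $f_{v,u}$ be the sum of $f_P$ over the routes for $v$ whose chain begins with $u$. For an edge $a$ of the last module of $u$, let $y_{u,a}$ be the sum of $d_vf_P$ over all $v$ and all such routes that traverse $a$. The program is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{u,a}\ell_a(\alpha_az_u+\beta_ay_{u,a})+\sum_v\sum_{P\text{ for }v}d_vf_P\bigl(r\operatorname{hop}(P)+t\operatorname{len}(P)\bigr)\\
\text{subject to}\quad&\sum_{P\text{ for }v}f_P=1\quad\forall v,\qquad\quad f_{v,u}\le z_u\quad\forall v,u.
\end{aligned}
$$

Call its optimum LP. For fixed $b$ and $k$, its size is polynomial in $|V|$ and the number of price lines. The term $t\operatorname{len}(P)$ will pay for the return trip before the next band. The following theorem is proved in section 6.

**Theorem 3.3.** *For fixed $b$ and $k$, we can find in expected polynomial time a walk $P_v$ from each demand node $v$ to $Q$ such that*
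$$\mathbf E\Bigl[\sum_ec_e\hat h(\mathrm{load}_e)+t\sum_vd_v\operatorname{len}(P_v)\Bigr]\le\mathrm{LP}.$$
*Here $\mathrm{load}_e$ is the load on $e$, counted with multiplicity, when each $P_v$ carries $d_v$ units.*

### 3.2. Constructing a layered solution

We now fit $T$ into the program. Each unit of demand follows its own path in $T$ until its final step to $Q$. The flow on an edge is cut into parts that are priced separately, and the next theorem describes these parts.

**Theorem 3.4 (Structure Theorem).** *There is a random choice, for every $e\in T$, of a* loose amount *$n_e\le2Y_1$ and a collection of* parts *with the following properties.*

(a) *For each level $i\le b$ there are at most two* partial *parts, each of size in $[Y_i,Z_i]$. The probability that there are two at level $b$ is at most $x_e/Z_b$.*

(b) *For each level $i<b$ there are* full *parts of size $Z_i$, with total size at most $2Y_{i+1}$. There are none if $Y_{i+1}=Z_i$.*

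(c) *The loose amount and the sizes of all parts add up to at most $\min\{x_e,2Z_b\}$.*

(d) *With $W_e=rn_e+\sum_{\text{parts}}g(\text{size})$, every outcome satisfies*
$$\mathrm{LP}\le\sum_{e\in T}c_e\bigl(W_e+3t\min\{x_e,2Z_b\}\bigr)+2t\sum_vd_vc(v,Q).$$

*Proof.* Choose $\xi$ uniformly in $[0,Z_b)$. Divide $[\xi,\xi+D)$ into half-open intervals of lengths $d_v$, owned by the demand nodes in depth-first order of $T$. All other real numbers are owned by $s$. The demand below an edge $e$ then occupies an interval $I_e$ of length $x_e$.

A *$Y$-bundle* is an interval $[nY,(n+1)Y)$ with $n$ an integer. Its *hub* is the lowest common ancestor of the owners of its points. Thus the hub of a bundle lies below $e$ exactly when the bundle is contained in $I_e$. Bundles of our sizes are nested or disjoint.

*The modules.* For each $Z_i$-bundle $B$ that contains demand, we form a module. Its nodes are the hubs of the $Y_i$-bundles inside $B$, together with their lowest common ancestors. These are at most $2k-1$ nodes, joined as in $T$, and the highest is the hub of $B$. We add a *top edge* from this hub to a new root. For $i<b$, the root is the hub of the $Y_{i+1}$-bundle containing $B$, which is a node of the enclosing module. For $i=b$, the root is the nearest vertex of $Q$.

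Each point of demand takes the route through the modules of the bundles containing it, entering at the hub of its $Y_1$-bundle. Label each module edge with a price line that attains $g$ at its load. Let $f_P$ be the fraction of its owner's demand that takes $P$, and let $z_u$ be the number of bundles that give rise to the chain $u$. This solution is feasible. Each module edge contributes its length times $g(\text{load})$ to the objective.

*The parts.* The first hops and all module edges, except the top edges of level $b$, correspond to upward paths in $T$. We charge them to the edges of these paths. For a point of $I_e$, consider its bundles of sizes $Y_1,Z_1,\dots,Y_b,Z_b$ in this order, and take the first that is not contained in $I_e$.

- If it is the $Y_1$-bundle, the point crosses $e$ on its first hop. These points form the loose amount.
- If it is the $Z_i$-bundle $B$, the point crosses $e$ inside the module of $B$. The load there is the total size of the $Y_i$-bundles contained in $B\cap I_e$. This is a partial part.
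- If it is the $Y_{i+1}$-bundle, the point crosses $e$ on the top edge of its $Z_i$-bundle, with load $Z_i$. This is a full part.
- If there is no such bundle, nothing is charged to $e$ for this point.

At most two bundles of a given size meet $I_e$ without being contained in it. Moreover, $I_e$ meets more than one $Z_b$-bundle with probability at most $x_e/Z_b$. This proves (a), (b), and (c). The amount charged to $e$ is $c_eW_e$.

*The remaining terms.* Put $\Delta=\sum_ec_e\min\{x_e,2Z_b\}$ and $R=\sum_vd_vc(v,Q)$. By (c), the demand travels a total distance of at most $\Delta$ to reach the hubs of its $Z_b$-bundles. By the triangle inequality, it travels at most $\Delta+R$ from there to $Q$.

A top edge of level $b$ either starts at $s$ and has length zero, or carries exactly $Z_b$ units. In the latter case its price is at most $t$ per unit. So these edges contribute at most $t(\Delta+R)$. The terms $t\operatorname{len}(P)$ contribute at most $t(2\Delta+R)$. This proves (d). ∎

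## 4. The BANDS algorithm

A *plan* is a sequence of bands $1,\dots,m$ in which the entry rate of each band is at most the exit rate of the preceding one. Write $U_n,r_n,t_n$ for the parameters of band $n$, and put $U_{m+1}=\infty$. The algorithm works with any plan.

---

**Algorithm BANDS**

- Let $Q_0$ be a minimum spanning tree on the demand nodes and $s$. Place a token of weight $d_v$ at each demand node $v$.
- For $n=1,\dots,m$, compute an $(h(U_{n+1}),t_n)$-core $Q_n$. Apply Theorem 3.3 to band $n$, the tree $Q_n$, and the *original* demands, obtaining walks $P^n_v$.
- For $n=1,\dots,m$, do the following.

  (i) *Consolidate.* The tokens lie on $Q_{n-1}$. Apply Lemma 2.4 with size $U_n$. Skip this step if $n=1$ and $U_1\le d_{\min}$.

  (ii) *Return.* Move the token of each $v$, with its current weight, back to $v$ along a shortest path.

  (iii) *Advance.* Move the token of $v$ along $P_v^n$ to $Q_n$.
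- Move all weight along $Q_m$ to $s$. Apply Lemma 2.2 to the sum of all the flows used.

---

At the end no weight remains outside $s$. So the sum of the flows does route the demands to $s$.

### 4.1. Analysis

For band $n$ and $e\in T$, let $W_e$ and $Z_b$ refer to that band, and define
$$X_{n,e}=W_e+3t_n\min\{x_e,2Z_b\}+10\min\{h(U_{n+1}),\,t_nx_e\}.\tag{2}$$

**Lemma 4.1.** *The expected cost of the output is at most*
$$\sum_{e\in T}c_e\Bigl(2h(U_1)+\sum_{n=1}^m\mathbf E[X_{n,e}]\Bigr).$$
*The term $2h(U_1)$ may be omitted if $U_1\le d_{\min}$.*

*Proof.* Condition on all the walks. By Lemma 2.4, the token of $v$ has expected weight $d_v$ at all times. In steps (ii) and (iii) of band $n$, every nonzero load $w$ is at least $U_n$, so $h(w)\le r_nw$.

Step (ii) is free for $n=1$. For $n>1$, since $r_n\le t_{n-1}$, its expected cost is at most $t_{n-1}\sum_vd_v\operatorname{len}(P_v^{n-1})$.

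In step (iii) we have $h=\hat h$ on every load that occurs. By concavity of $\hat h$, the expected cost is at most $\sum_ec_e\hat h(\mathrm{load}_e)$, where the loads are those of the original demands.

Removing the conditioning and using Theorem 3.3, steps (ii) and (iii) cost at most the sum of the values LP of all bands. The other steps cost at most $\sum_{n=0}^mh(U_{n+1})c(Q_n)$. The term for $n=0$ is absent if the first consolidation is skipped. Now apply $c(Q_0)\le2\sum_{e\in T}c_e$, Theorem 3.4(d), and Lemma 2.3. ∎

*Choosing the plan.* Let $\varepsilon\le1/2$ be a power of $1/2$, and put
$$\lambda=\log_2(1/\varepsilon),\qquad \bar b=\min\{K,\varepsilon^{-2}\}+1,\qquad\Lambda=4\bar b\lambda,\qquad A_0=\Lambda\min\{\bar b,\lambda\}.$$
All constants hidden in $O(\cdot)$ in this section are absolute.

Replace any type $(0,\delta)$ by $(\varepsilon\delta d_{\min}/A_0,\ \delta)$. Round each fixed cost up to a power of two, and each positive incremental cost up to a power of $1+\varepsilon$. Discard duplicate and dominated types. We call the remaining types *good* and number them $1,\dots,L+1$, where $L\le K$. They satisfy
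$$\sigma_{j+1}\ge2\sigma_j>0,\qquad\delta_{j+1}\le\frac{\delta_j}{1+\varepsilon},\qquad\delta_{L+1}=0,\qquad h(x)\le\sigma_j+\delta_jx.$$
The function $h$ itself is left unchanged.

Choose a uniformly random residue modulo $\varepsilon^{-2}$. An index $j\in\{1,\dots,L\}$ is a *forced cut* if $\delta_{j+1}<\varepsilon\delta_j$. Any other such index is a *random cut* if it has the chosen residue. Note that $L$ is a forced cut when $L\ge1$. Put $\delta_j^*=\max\{\delta_{j+1},\varepsilon\delta_j\}$.

We create one band for each cut $j$. Let $j'$ be the preceding cut, or 0 if there is none. The *local types* $(\sigma'_i,\delta'_i)$ of the band, for $i=0,\dots,b$, are
$$(0,\,2\delta_{j'+1}),\quad(\sigma_{j'+1},\delta_{j'+1}),\ \dots,\ (\sigma_j,\delta_j),\quad(\sigma_{j+1},\delta^*_j).$$
Thus $2\le b\le\bar b$, and
$$\sigma'_{i+1}\ge2\sigma'_i,\qquad\delta'_{i+1}\le\delta'_i\le\delta'_{i+1}/\varepsilon.\tag{3}$$
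The parameters of the band are as follows.

- $U=\sigma'_1/\delta'_1$, $r=\delta'_0$, and $t=3\delta^*_j$.
- The price lines are $\Lambda\sigma'_i+(1+2\varepsilon)\delta'_ix$, for $0\le i\le b$.
- For $1\le i<b$, $Z_i$ is $\Lambda\sigma'_i/(\varepsilon\delta'_i)$ rounded up to a power of two.
- $Z_b$ is $\Lambda\sigma'_b/(\varepsilon\delta'_{b-1})$ rounded up to a power of two.
- $Y_i=\max\{Z_{i-1},\varepsilon^2Z_i\}$, where $Z_0=0$.

**Lemma 4.2.** *These bands have width $\varepsilon^{-2}$ and form a plan. If band $n$ belongs to the cut $j$, then $h(U_{n+1})\le2\sigma_{j+1}$. Also $h(U_1)\le2\sigma_1$.*

*Proof.* We have $h(U)\le\sigma'_1+\delta'_1U=2\sigma'_1=rU$ and $h(\infty)\le\sigma_{L+1}$. This gives the claims about entry sizes and the entry rate. The $Z_i$ are nondecreasing by (3), so the sizes are as required. Next,
$$g(Z_b)/Z_b\le\varepsilon\delta'_{b-1}+2\delta'_b\le t,$$
and the following band has entry rate $2\delta_{j+1}\le t$.

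It remains to verify (1). Every local type satisfies $\hat h(w)\le\sigma'_i+\delta'_iw$. Fix $i$. For $l=0,1,\dots$, bound $\hat h$ on $[\varepsilon^{2l+2}x/b,\ \varepsilon^{2l}x/b]$ by local type $\max\{i-l,0\}$. By (3), this interval contributes at most
$$2b\ln(1/\varepsilon)\,2^{-l}\sigma'_i+\varepsilon^{l}\delta'_ix$$
to $H(x)$. The sum over $l$ is at most $\Lambda\sigma'_i+(1+2\varepsilon)\delta'_ix$. ∎

**Lemma 4.3.** *In each band, $W_e\le2rx_e$. Moreover, for every $1\le i\le b$,*
$$W_e\le O(A_0)\,\sigma'_i+(1+3\varepsilon)\,\delta'_i\min\{x_e,2Z_b\}.$$

*Proof.* The first bound follows from price line 0 and Theorem 3.4(c). For the second, the definition of the $Z_l$ and (3) give
$$g(w)\le(1+3\varepsilon)\delta'_lw\quad\text{for }w\ge Z_l,\ 1\le l<b,\tag{4}$$
$$\delta'_lZ_l\le2\Lambda\sigma'_l/\varepsilon\quad\text{and}\quad\varepsilon^2\delta'_{l-1}Z_l\le2\Lambda\sigma'_l\quad\text{for }1\le l\le b.\tag{5}$$
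We divide $W_e$ into four groups.

1. Full parts of level at least $i$ and partial parts of level greater than $i$ exist only if $i<b$. They have size at least $Z_i$. By (4), they cost at most $(1+3\varepsilon)\delta'_i$ per unit.

2. There are $O(\min\{b,\lambda\})$ partial parts of levels $l$ with $i-\lambda\le l\le i$. By price line $i$, each costs at most $\Lambda\sigma'_i$ plus $(1+2\varepsilon)\delta'_i$ per unit.

3. A partial part of level $l<i-\lambda$ costs at most $g(Z_l)\le6\Lambda\sigma'_l/\varepsilon$, by (4) and (5). Since $\sum_{l<i-\lambda}\sigma'_l\le\varepsilon\sigma'_i$, these parts cost at most $12\Lambda\sigma'_i$ in total.

4. Full parts of level $l<i$ exist only if $Y_{l+1}=\varepsilon^2Z_{l+1}$. By (4) and (5), those of level $l$ cost at most $3\delta'_l\cdot2\varepsilon^2Z_{l+1}\le12\Lambda\sigma'_{l+1}$. The loose amount costs at most $2\delta'_0\varepsilon^2Z_1\le4\Lambda\sigma'_1$. These bounds sum to $O(\Lambda)\sigma'_i$.

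By Theorem 3.4(c), the parts in the first two groups have total size at most $\min\{x_e,2Z_b\}$. ∎

**Theorem 4.4.** *For every fixed $\varepsilon\in(0,1/2]$, there is a randomized polynomial-time algorithm for single sink buy-at-bulk that, with high probability, returns a tree of cost at most*
$$(1+\varepsilon)\,I(\Gamma)+A\cdot F(\Gamma)\qquad\text{for every network }\Gamma,$$
*where $A=O\bigl(\min\{\varepsilon^{-2}\log^2(1/\varepsilon),\ K^2\log(1/\varepsilon)\}\bigr)$.*

*Proof.* Run BANDS with the plan above. Fix $T$, an edge $e\in T$, and a good type $\kappa$. We claim that
$$2h(U_1)+\mathbf E\Bigl[\sum_nX_{n,e}\Bigr]\le O(A_0)\,\sigma_\kappa+(1+O(\varepsilon))\,\delta_\kappa x_e,\tag{6}$$
where the expectation includes the choice of cuts. By Lemma 4.2, $2h(U_1)\le4\sigma_\kappa$. The remaining terms fall into three classes.

*Bands whose cut $j$ is less than $\kappa$.* By (2), Lemma 4.2, and Lemma 4.3 with $i=b$,
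$$X_{n,e}=O(A_0\sigma_{j+1}+\delta_j^*Z_b).$$
For a forced cut we have $\delta^*_j=\varepsilon\delta_j$, so $\delta^*_jZ_b\le2\Lambda\sigma_{j+1}$. For a random cut we have $\delta_j^*Z_b\le2\Lambda\sigma_{j+1}/\varepsilon$, but $j$ is a random cut with probability at most $\varepsilon^2$. The expected total is therefore $O(A_0)\sum_{j<\kappa}\sigma_{j+1}=O(A_0)\sigma_\kappa$.

*The term $W_e$ of the band with $j'<\kappa\le j$.* This band exists unless $\kappa=L+1$, and $\kappa$ is one of its local types. By Lemma 4.3,
$$W_e\le O(A_0)\sigma_\kappa+(1+3\varepsilon)\delta_\kappa x_e.$$

*All other terms.* For each cut $j\ge\kappa$, we have still to count the last two terms of (2) for its band, and the term $W_e$ of the following band, if there is one. The former are at most $39\delta_j^*x_e$. The latter is at most $4\delta_j^*x_e$, by the first bound of Lemma 4.3.

From one forced cut to the next, $\delta_j$ falls by a factor of at least 2. So the sum of $\delta^*_j=\varepsilon\delta_j$ over forced cuts $j\ge\kappa$ is at most $2\varepsilon\delta_\kappa$. The expected sum of $\delta_j^*$ over random cuts $j\ge\kappa$ is at most $\varepsilon^2\sum_{j\ge\kappa}\delta_{j+1}\le\varepsilon\delta_\kappa$. This class therefore contributes $O(\varepsilon)\delta_\kappa x_e$, which proves (6).

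We now return to the original types. Rounding raised fixed costs by a factor of at most 2, and incremental costs by a factor of at most $1+\varepsilon$. Since $x_e\ge d_{\min}$, replacing a type $(0,\delta)$ adds only $O(\varepsilon)\delta x_e$ to the right side of (6). By Lemma 4.1, for some absolute constant $C$, the expected cost is at most
$$\sum_{e\in T}c_e\min_j\bigl(CA_0\sigma_j+(1+C\varepsilon)\delta_jx_e\bigr),$$
where the minimum is over the original types.

This expression is the cost of $T$ under a concave function. By Lemma 2.2, its minimum over $T$ is at most $CA_0F(\Gamma)+(1+C\varepsilon)I(\Gamma)$ for every network $\Gamma$. By Markov's inequality, a run costs at most $1+\varepsilon$ times this minimum with probability at least $\varepsilon/2$. We repeat the algorithm, keep the cheapest tree, and rescale $\varepsilon$ by a constant. The depth and width of all bands are $O(\varepsilon^{-2})$, so the running time is polynomial. ∎

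The two kinds of cost can also be bounded separately.

**Corollary 4.5.** *Fix $\varepsilon\in(0,1/2]$. Suppose we are given $I_0,F_0>0$ such that some network has incremental cost at most $I_0$ and fixed cost at most $F_0$. With high probability, we can find in polynomial time a network with incremental cost at most $(1+2\varepsilon)I_0$ and fixed cost at most $(2A/\varepsilon)F_0$.*

*Proof.* Multiply all fixed costs by $\mu=\varepsilon I_0/(AF_0)$ and apply Theorem 4.4. In terms of the original costs, the resulting network satisfies $\mu F+I\le(1+2\varepsilon)I_0$. Both bounds follow. ∎

## 5. Improved approximation algorithm for power-law costs

When the cost behaves like a power of the flow, bands of depth one suffice. The only substantial loss is then the ratio of $H$ to $h$.

**Theorem 5.1.** *Fix $0<p\le q<1$ and $\varepsilon>0$. Suppose that on $[d_{\min},D]$ the function $h(x)/x^p$ is nondecreasing and $h(x)/x^q$ is nonincreasing. Then there is a randomized polynomial-time $(1/p+\varepsilon)$ approximation.*

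*Proof.* Rescale the unit of flow so that $d_{\min}=1$. Add the type $(0,h(1))$, which does not change the cost of any tree. Now $h(x)/x^p$ is nondecreasing on $(0,D]$. Since $h$ is constant beyond $D$, the function $h(x)/x^q$ is nonincreasing on $[1,\infty)$. For $b=1$ and $x\le D$,
$$H(x)\le\int_0^xh(x)\Bigl(\frac wx\Bigr)^p\frac{dw}w=\frac{h(x)}p.$$
So we may use the price lines $(\sigma_j+\delta_jx)/p$, for which $g=h/p$.

Let $N$ be a large integer, and choose $\xi$ uniformly from $\{1,\dots,N\}$. The *boundaries* are $2^\xi,2^{\xi+N},2^{\xi+2N},\dots$, up to the first that exceeds $D$. For each boundary $Z$, create a band of depth one with $Z_1=Z$ and $t=g(Z)/Z$. In the first band, put $U=1$ and $Y_1=2^{-N}$. In each later band, let both $U$ and $Y_1$ be the preceding boundary. Always put $r=h(U)/U$. This is a plan of width $4^N$.

Fix an edge of an optimal tree, with flow $x$, and put $J(Z)=h(Z)\min\{1,x/Z\}$. For the band with boundary $Z$, the last two terms of (2) total at most $16J(Z)/p$. The loose amount of the following band costs at most $2J(Z)$. The loose amount of the first band costs at most $2^{1-N}h(x)$.

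For the parts of the band with boundary $Z$, Theorem 3.4 gives three cases.

- If $x<Y_1$, there are no parts.
- If $x\ge Z$, the parts cost at most $2g(Z)=2J(Z)/p$.
- If $Y_1\le x<Z$, their expected cost is at most $g(x)(1+x/Z)\le h(x)/p+J(Z)/p$.

The last case occurs for exactly one band. By Lemma 4.1, the edge is charged, per unit length, at most
$$\Bigl(\frac1p+2^{1-N}\Bigr)h(x)+\frac{20}p\sum_{\text{boundaries }Z}J(Z).$$

We have $J(Z)\le h(x)(Z/x)^p$ for $Z\le x$, and $J(Z)\le h(x)(x/Z)^{1-q}$ for $Z>x$. Each power of two is a boundary with probability at most $1/N$. Hence
$$\mathbf E\Bigl[\sum_ZJ(Z)\Bigr]\le\frac{h(x)}N\Bigl(\frac1{1-2^{-p}}+\frac1{1-2^{q-1}}\Bigr).$$
It suffices to take $N$ large in terms of $p$, $q$, and $\varepsilon$. ∎

For small exponents, the Steiner tree and consolidation steps of [13, 14] do better when used on their own.

**Corollary 5.2.** *For every fixed $p\in(0,1)$ and $\varepsilon>0$, the problem with cost $x^p$ per unit length has a randomized polynomial-time $\min\{1/p+\varepsilon,\ 4.21\}$ approximation.*

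*Proof.* On $[d_{\min},D]$, replace $x^p$ by the minimum of its tangents at the powers of $1+\eta$. As $\eta\to0$, the relative error tends to 0, and the hypotheses of Theorem 5.1 hold with exponents that tend to $p$. This gives the ratio $1/p+\varepsilon$, which is less than 4.21 if $p\ge0.238$ and $\varepsilon$ is small.

For $p<0.238$, use the cost $\min\{x,D\}^p$. Put $U_n=\exp((n+\xi)/p)$, with $\xi$ uniform in $[0,1)$. Start with the original demands as weights and an index $n$ such that $U_n\le d_{\min}$. In step $n$, compute a 1.39-approximate Steiner tree [4] on $s$ and the nodes of positive weight. If $U_{n+1}\ge2D$, send all weight along this tree to $s$ and stop. Otherwise apply Lemma 2.4 with size $U_{n+1}$. In either case, by concavity, the expected cost per unit length is at most $(U_{n+1}/2)^p$.

At the start of step $n$, each weight has mean $d_v$ and is either zero or at least $U_n$. So an edge of the optimal tree with flow $x$ has positive weight below it with probability at most $\min\{1,x/U_n\}$. The edges with positive weight below them form a feasible Steiner tree. Summing over $n$ and averaging over $\xi$, the edge is charged at most
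$$1.39\,\mathrm e\,2^{-p}\,p\int_0^\infty U^{p-1}\min\{1,x/U\}\,dU=\frac{1.39\,\mathrm e\,2^{-p}}{1-p}\,x^p,$$
where $\mathrm e=\exp(1)$. The coefficient increases with $p$ and is less than 4.205 at $p=0.238$. The slack absorbs the rounding of irrational numbers. ∎

Without an upper exponent $q$, Theorem 4.4 still gives a ratio that tends to 1 as the economies of scale become weak.

**Corollary 5.3.** *Fix $p\in[1/2,1)$. If $h(x)/x^p$ is nondecreasing on $[d_{\min},D]$, then there is a randomized polynomial-time $1+O\bigl((1-p)\log\frac1{1-p}\bigr)$ approximation.*

*Proof.* Add the type $(0,h(d_{\min})/d_{\min})$, so that the hypothesis holds on $(0,D]$. For $A\ge1$ and $x\le D$,
$$\min_j(A\sigma_j+\delta_jx)=A\,h(x/A)\le A^{1-p}h(x).$$
Let $\Gamma$ be the optimal tree, with the minimizing type on each edge. Theorem 4.4 gives the ratio $(1+\varepsilon)A^{1-p}$. Take $\varepsilon=1-p$. ∎

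## 6. Multilevel facility location

The program of section 3.1 is a facility location problem with $b$ levels, in which the facilities are modules. Before rounding it, we show that even a single level of facilities forces the factor on fixed costs to grow as $\varepsilon$ decreases. We use the theorem of Dinur and Steurer [6] that, for every constant $\zeta<1$, it is NP-hard to approximate set cover within $\zeta\ln n$, where $n$ is the size of the instance.

**Theorem 6.1.** *Let $\varepsilon\in(0,1)$ and $0\le A<\ln(1/\varepsilon)$. Unless NP = RP, no randomized polynomial-time algorithm finds, with high probability, a network of cost at most $\min_\Gamma\bigl((1+\varepsilon)I(\Gamma)+AF(\Gamma)\bigr)$. This holds even for two pipe types.*

*Proof.* Suppose there is such an algorithm. Take a set cover instance and guess its optimum $k$. While the number $n$ of uncovered elements is at least $k/\varepsilon$, perform the following round.

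Join each uncovered element to the sets containing it, and each set to $s$, by edges of unit length. Give each element unit demand. Use the types $(0,1)$ and $(\sigma,0)$, where $\sigma=\varepsilon n/k\ge1$. An optimal cover gives a network with $I=n$ and $F\le\varepsilon n$. So the algorithm, followed by Lemma 2.2, yields a tree of cost at most $(1+\varepsilon+A\varepsilon)n$.

Select the sets whose parent edge in this tree carries at least $\sigma$. Suppose there are $\gamma k$ of them and they leave $\theta n$ elements uncovered. The parent edges of the elements cost at least $n$. Those of the selected sets cost $\gamma\varepsilon n$. Those of the other sets cost at least $\theta n$, because the parent of each uncovered element is an unselected set. Therefore
$$\theta\le\varepsilon(1+A-\gamma)\le\varepsilon\exp(A-\gamma)=\exp(-\gamma-\eta),$$
where $\eta=\ln(1/\varepsilon)-A>0$. In particular $\theta<1$ and $\gamma\le1+A$. It follows that $\theta\le\exp(-\gamma/\zeta)$, where $\zeta=(1+A)/(1+A+\eta)<1$.

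If there are $n_0$ elements initially, all rounds but the last select at most $\zeta k\ln n_0$ sets. The last selects at most $(1+A)k$, and at most $k/\varepsilon$ further sets complete the cover. This is a $\zeta\ln n_0+O(1)$ approximation, which implies NP = RP. ∎

*The algorithm.* We now prove Theorem 3.3. Take an optimal solution of the program. We may assume that $z_u=\max_vf_{v,u}$, and we discard the chains with $z_u=0$. Then $z_{u'}\le z_u$ whenever $u'$ extends $u$. Let $z^*$ be the sum of $z_u$ over the chains with one module, so that $1\le z^*\le|V|$.

---

**Rounding Algorithm**

Repeat the following round independently until every demand node has confirmed a route. Let $P_v$ be the first route that $v$ confirms.

(i) *Mark.* Mark exactly one chain with one module, choosing $u$ with probability $z_u/z^*$. For each marked chain $u$, recursively mark each extension $u'$ of $u$ by one module, independently with probability $z_{u'}/z_u$.

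(ii) *Bid.* Each demand node $v$ bids for each marked complete chain $u$, independently with probability $f_{v,u}/z_u$. Let $N_v$ be its number of bids.

(iii) *Confirm.* If $N_v>0$, then $v$ picks one of its bids $u$ uniformly at random. It accepts $u$ with probability $1/(b\,\omega_{v,u})$, where
$$\omega_{v,u}=\mathbf E[\,1/N_v\mid v\text{ bids for }u\,].$$
If it accepts, it confirms one of its routes $P$ with chain $u$, chosen with probability $f_P/f_{v,u}$.

---

**Lemma 6.2.** *We have $\omega_{v,u}\ge1/b$, and $\omega_{v,u}$ can be computed in polynomial time. In each round, $v$ confirms each of its routes $P$ with probability exactly $\pi f_P$, where $\pi=1/(bz^*)$.*

*Proof.* Condition on $v$ bidding for $u$, so that all prefixes of $u$ are marked. Another complete chain $u'$ can be marked only if it shares a nonempty prefix with $u$. If $u''$ is the longest shared prefix, then $v$ bids for $u'$ with conditional probability $f_{v,u'}/z_{u''}$. For a fixed $u''$, these probabilities sum to at most $f_{v,u''}/z_{u''}\le1$. There are $b-1$ choices of $u''$, so the conditional mean of $N_v$ is at most $b$. Jensen's inequality gives $\omega_{v,u}\ge1/b$.

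The chains form a forest under extension, and distinct subtrees below a marked chain contribute independently to $N_v$. So the conditional distribution of $N_v$ can be computed by convolution from the leaves upward.

Finally, $u$ is marked with probability $z_u/z^*$. Thus $v$ bids for $u$ with probability $f_{v,u}/z^*$, picks it with probability $\omega_{v,u}f_{v,u}/z^*$, and accepts it with probability $\pi f_{v,u}$. ∎

For an edge $a$ of the last module of a chain $u$, let $L_n$ be the total demand whose first confirmation occurs in round $n=0,1,\dots$, on a route that begins with $u$ and traverses $a$.

**Lemma 6.3.** $\sum_{n\ge0}\mathbf E[\hat h(L_n)]\le\alpha_az_u+\beta_ay_{u,a}$.

*Proof.* Write $z=z_u$, $y=y_{u,a}$, and $w=y/(bz)$. By Lemma 6.2, $\mathbf E[L_n]=(1-\pi)^n\pi y$. Also $L_n=0$ unless $u$ is marked in round $n$, which happens with probability $z/z^*$. Applying Jensen's inequality conditionally on this event gives
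$$\mathbf E[\hat h(L_n)]\le\frac z{z^*}\,\hat h\bigl((1-\pi)^nw\bigr).$$

Let $\nu_\tau$ be a Poisson variable with mean $\tau$. Then $\int_0^\infty\Pr[\nu_\tau=n]\,d\tau=1$ for each $n$, and $\mathbf E[(1-\pi)^{\nu_\tau}]=\exp(-\pi\tau)$. A second use of Jensen's inequality gives
$$\sum_{n\ge0}\hat h\bigl((1-\pi)^nw\bigr)=\int_0^\infty\mathbf E\bigl[\hat h\bigl((1-\pi)^{\nu_\tau}w\bigr)\bigr]d\tau\le\int_0^\infty\hat h\bigl(w\exp(-\pi\tau)\bigr)d\tau=\frac1\pi\int_0^w\frac{\hat h(w')}{w'}\,dw'.$$

Since $1/\pi=bz^*$, the sum in the lemma is at most $zH(y/z)$. We have $y\le\sum_vd_vf_{v,u}\le Dz$, so (1) applies and gives $zH(y/z)\le\alpha_az+\beta_ay$. ∎

*Proof of Theorem 3.3.* Each demand node confirms with probability $\pi\ge1/(b|V|)$ in each round. So the expected number of rounds is polynomial.

By Lemma 6.2, $\Pr[P_v=P]=f_P$. Hence the expectation of $t\sum_vd_v\operatorname{len}(P_v)$ equals the corresponding term of the objective.

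Because $\hat h$ is subadditive, we may bound $\sum_ec_e\hat h(\mathrm{load}_e)$ by paying separately for each first hop and for each module edge in each round. Since $\hat h(d_v)\le rd_v$, the terms $r\operatorname{hop}(P)$ pay for the first hops. By Lemma 6.3, the remaining terms pay for the module edges. ∎

## 7. Conclusion

For any set of pipe types, the incremental cost of a single sink network can be matched within $1+\varepsilon$, at an additional cost of a constant times its fixed cost. For a fixed number $K\ge2$ of types, the best such constant is $\Theta(\log(1/\varepsilon))$ unless NP = RP. For an unbounded number of types, under the same assumption, it lies between $\ln(1/\varepsilon)$ and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$.

Closing this gap is one open problem. Another is to remove the dependence on $\varepsilon$ from the exponent of the running time. A third is to determine whether the ratio 4.21 for power laws can be attained for all concave costs.

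## References

[1] B. Awerbuch and Y. Azar, *Buy-at-bulk network design*, in Proceedings of FOCS, 1997, pp. 542–547.

[2] B. S. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, J. ACM, 41 (1994), pp. 153–180.

[3] A. Borchers and D.-Z. Du, *The k-Steiner ratio in graphs*, SIAM J. Comput., 26 (1997), pp. 857–869.

[4] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità, *Steiner tree approximation via iterative randomized rounding*, J. ACM, 60 (2013), article 6.

[5] J. Byrka and B. Rybicki, *Improved LP-rounding approximation algorithm for k-level uncapacitated facility location*, in Proceedings of ICALP, 2012.

[6] I. Dinur and D. Steurer, *Analytical approach to parallel repetition*, in Proceedings of STOC, 2014, pp. 624–633.

[7] J. Foos, S. Held, and Y. K. D. Spitzley, *Tighter approximation for the uniform cost-distance Steiner tree problem*, arXiv:2305.03381, 2023.

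[8] N. Garg, G. Konjevod, and R. Ravi, *A polylogarithmic approximation algorithm for the group Steiner tree problem*, J. Algorithms, 37 (2000), pp. 66–84.

[9] A. Goel and I. Post, *One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory Comput., 8 (2012), pp. 351–368.

[10] F. Grandoni and G. F. Italiano, *Improved approximation for single-sink buy-at-bulk*, in Proceedings of ISAAC, 2006, pp. 111–120.

[11] F. Grandoni and T. Rothvoß, *Network design via core detouring for problems without a core*, in Proceedings of ICALP, 2010, pp. 490–502.

[12] S. Guha and S. Khuller, *Greedy strikes back: Improved facility location algorithms*, J. Algorithms, 31 (1999), pp. 228–248.

[13] S. Guha, A. Meyerson, and K. Munagala, *A constant factor approximation for the single sink edge installation problem*, SIAM J. Comput., 38 (2009), pp. 2426–2442.

[14] A. Gupta, A. Kumar, and T. Roughgarden, *Simpler and better approximation algorithms for network design*, in Proceedings of STOC, 2003, pp. 365–372.

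[15] R. Jothi and B. Raghavachari, *Improved approximation algorithms for the single-sink buy-at-bulk network design problems*, J. Discrete Algorithms, 7 (2009), pp. 249–255.

[16] S. Khuller, B. Raghavachari, and N. Young, *Balancing minimum spanning trees and shortest-path trees*, Algorithmica, 14 (1995), pp. 305–321.

[17] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002), pp. 616–639.

[18] T. Rothvoß, *Directed Steiner tree and the Lasserre hierarchy*, arXiv:1111.5473, 2011.

[19] F. S. Salman, J. Cheriyan, R. Ravi, and S. Subramanian, *Buy-at-bulk network design: Approximating the single-sink edge installation problem*, in Proceedings of SODA, 1997, pp. 619–628.

[20] C. Swamy and A. Kumar, *Primal-dual algorithms for connected facility location problems*, Algorithmica, 40 (2004), pp. 245–269.

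[21] K. Talwar, *The single-sink buy-at-bulk LP has constant integrality gap*, in Proceedings of IPCO, 2002, pp. 475–486.
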